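# Memory of density-ratio filters in dynamic state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density ratio class, or *constant odds-ratio* (COR) model, leads to a robust filter that returns a set of posteriors and revisits all past observations at every step. We ask how much of this record is really needed. The nominal dynamics are assumed linear and invertible, with nondegenerate Gaussian noise. First, we show that any imprecision in the dynamics makes the filter lossless. The set of posteriors at time $t$ determines, up to constant factors, each of the $t$ likelihood functions that produced it, and these may be arbitrary positive, bounded, continuous functions. Second, for linear Gaussian measurements and precise dynamics, we show that the Kalman estimate is a sufficient statistic, however imprecise the prior and the measurements are. Third, we consider an observable linear Gaussian system with $m$ linearly independent outputs and imprecise dynamics. Every continuous summary of $t$ observations by fewer than $mt$ numbers causes a worst-case error of at least $c^t$ in a later set of posterior means. Finally, we show that a sliding window attains an exponentially small error for this system, uniformly in time and in the data. The continuous memory needed for worst-case accuracy $\eta$ is therefore of order $\log(1/\eta)$.

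*Keywords:* Coherent lower expectations, density ratio class, finite-dimensional filters, sufficient statistics, Kalman filter.

## 1. Introduction

This paper is concerned with the amount of information that a robust filter must carry from one time instant to the next. For a linear Gaussian system with precisely known distributions the answer is classical: the Kalman filter (KF) stores one vector, and everything else can be computed in advance [1].

When the distributions are only known to lie in given sets, filtering can be formulated with coherent lower previsions [2, 3]. Benavoli and Zaffalon [4] developed this approach for the density ratio class [5, 6], also called the COR model. They observed that prediction does not map COR models to COR models, and concluded that no recursive solution is available. Their algorithm therefore processes the whole record at each step, as does the message-passing scheme of [7] for finite state spaces.

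The failure of one parametrisation does not exclude another, however. The set-valued KF, for instance, is finite dimensional [8]. Recursions on infinite-dimensional objects exist for other robust filters [9], and hardness results for credal networks [10] concern running time rather than memory. This leaves a natural question: *which records can a COR filter afford to confuse?*

In precise probability, nonexistence of finite-dimensional filters is known for nonlinear systems such as the cubic sensor [11, 12], and necessary conditions for existence are known in discrete time [13, 14]. These results do not apply here, since the nominal filter may be the KF itself and the object being propagated is a set. We know of no earlier lower bound on the memory of a filter based on coherent lower previsions.

We make four contributions. First, we prove that a COR filter with imprecise dynamics confuses no two sequences of likelihoods, apart from proportional ones (Theorem 1). No genericity or smallness assumption is involved. Second, we identify how the data enter in the linear Gaussian case, and find that with precise dynamics an exact recursion does exist (Theorem 2). Third, we show that the obstruction persists when only the set of posterior means is required, and only approximately (Theorem 3). Finally, we give a recursive filter whose memory matches this lower bound up to a constant factor (Theorem 4).

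Two of our tools are borrowed. The use of the Borsuk–Ulam theorem against continuous encodings comes from nonlinear approximation theory [15]. Theorem 4 is a forgetting result, in the tradition of [16] and of perturbation bounds for Feynman–Kac models such as [17]. Its proof rests on Harris' theorem in the form given in [18].

### Notation

We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. The Euclidean norm and the Lebesgue measure are both denoted by $|\cdot|$, convolution by $*$, and the Hausdorff distance by $d_H$. The constants $c>0$ and $\kappa>1$ depend only on the model and may change from line to line. Densities are identified when they agree almost everywhere.

## 2. The COR filter

Consider the nominal system
$$x_k=Ax_{k-1}+w_k,\qquad x_0\sim\mathcal N(\hat x_0,P_0),\qquad w_k\sim\mathcal N(0,Q),$$
in $\mathbb R^n$, with $A$ invertible and $P_0,Q$ positive definite. Let $\varphi$ be the density of $w_k$. The $k$-th observation enters through its nominal likelihood $\ell_k(x)$, which we assume positive, bounded and continuous. The imprecision parameters of prior, dynamics and measurements are $\epsilon_0,\epsilon_s,\epsilon_m\in[0,1)$, and we set
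$$K_0=(1-\epsilon_0)^{-1},\qquad K=(1-\epsilon_s)^{-1},\qquad K_m=(1-\epsilon_m)^{-1}.$$

A measurable function $q$ is *admissible* if, for some measurable $a$,
$$a(z)\le q(z,x)\le Ka(z),\qquad \int q(z,x)\varphi(x-Az)\,dx=1. \tag{1}$$
This forces $1/K\le a\le1$. The COR transition densities are the functions $q(z,x)\varphi(x-Az)$. Define cones of unnormalised densities by
$$\begin{aligned}
\mathcal C_0&=\{\lambda r\,\mathcal N(\cdot;\hat x_0,P_0):\ \lambda>0,\ 1\le r(\cdot)\le K_0\},\\
\operatorname{Pred}\mathcal C&=\Big\{\textstyle\int q(z,\cdot)\varphi(\cdot-Az)\pi(z)\,dz:\ \pi\in\mathcal C,\ q\text{ admissible}\Big\},\\
\mathcal C_k&=\{r\,\ell_k\,\nu:\ \nu\in\operatorname{Pred}\mathcal C_{k-1},\ K_m^{-1}\le r(\cdot)\le K_m\}.
\end{aligned}\tag{2}$$
The posterior lower expectation at time $t$ is
$$\underline E_t(g)=\inf_{\pi\in\mathcal C_t}\frac{\int g\pi}{\int\pi}.$$
This is the filter of [4, Eqs. (12) and (57)], with the nested infima collected into one. Its set of posterior means is denoted by $\mathcal X_t^*$.

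Every element of one of these cones is a multiple of a function that lies within fixed factors of the corresponding nominal density. The factors depend on $k$ but not on the element. We shall repeatedly use the following consequence.

**(R)** If multiplication by a positive continuous function $h$ maps such a cone into itself, then $h$ is constant.

Indeed, all the powers $h^j$ must then satisfy one common bound on $\sup h^j/\inf h^j$.

**Lemma 1.** *The functional $\underline E_k$ determines the cones $\mathcal C_k$ and $\ell_k\operatorname{Pred}\mathcal C_{k-1}$.*

*Proof:* We first check by induction that these cones, with $0$ adjoined, are convex and closed in $L^1$. This is clear for $\mathcal C_0$. Assume it for $\mathcal C_{k-1}$, and consider the triples $(\pi,b,s)$ such that $\pi\in\mathcal C_{k-1}$, $\int\pi=1$ and
$$b(z)\le s(z,x)\le Kb(z),\qquad \int s(z,x)\varphi(x-Az)\,dx=\pi(z).$$
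We regard $s$ as an element of $L^1(\varphi(x-Az)\,dx\,dz)$. The triples form a convex, closed set that is dominated by integrable functions, so it is weakly compact.

The normalised elements of $\operatorname{Pred}\mathcal C_{k-1}$ are a continuous linear image of this set. Multiplication by $\ell_k$ is continuous and linear. Multiplication by $r$ is handled in the same way, since it is described by two linear inequalities. In each case we obtain a weakly compact convex set not containing $0$, and such a set generates a closed cone.

A closed convex cone is determined by its polar. The polar of $\mathcal C_k$ is $\{u\in L^\infty:\underline E_k(-u)\ge0\}$. Put
$$\psi_m(u)=K_mu^+-K_m^{-1}u^-.$$
Maximising over $r$ shows that $u$ belongs to this polar if and only if $\psi_m(u)$ belongs to the polar of $\ell_k\operatorname{Pred}\mathcal C_{k-1}$. Since $\psi_m$ is a bijection of $L^\infty$, the second polar is determined too. ■

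## 3. The posterior determines the record

In this section $\epsilon_s>0$, so that $K>1$. The idea is to isolate those predicted densities that attain the extreme odds ratio $K$ in every ball.

Call a Borel set $B$ of finite measure *diffuse* if both $B$ and its complement meet every ball in a set of positive measure (cf. [19]). Every bounded Borel set $E$ can be approximated in measure by diffuse sets. To see this, choose two closed nowhere dense sets of positive measure in each rational ball, all pairwise disjoint and of small total measure. Then add the first set of each pair to $E$ and remove the second.

For a Borel set $E$ define
$$D_E=1+(K-1)\,\varphi*1_E .$$
Notice that $\|D_B-D_E\|_\infty\le\kappa|B\triangle E|$, and that
$$q(z,x)=\frac{1+(K-1)1_E(x)}{D_E(Az)} \tag{3}$$
is admissible. Let $\mathcal E_k$ be the cone of densities of $Az$ when $z$ has a density in $\mathcal C_k$.

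**Lemma 2.** *Let $B$ be diffuse. The continuous functions $f$ such that $(1+(K-1)1_B)f\in\operatorname{Pred}\mathcal C_{k-1}$ are exactly the elements of*
$$\mathcal F_B=\{\varphi*(\sigma/D_B):\ \sigma\in\mathcal E_{k-1}\}.$$

*Proof:* The choice (3) with $E=B$ produces every element of $\mathcal F_B$. Conversely, suppose that $\nu=(1+(K-1)1_B)f$ is obtained from $\pi$, $q$ and $a$, and let
$$f_0(x)=\int a(z)\varphi(x-Az)\pi(z)\,dz.$$
This function is continuous, and $f_0\le\nu\le Kf_0$. Hence $f\ge f_0$ almost everywhere off $B$, and $f\le f_0$ almost everywhere on $B$. As $B$ is diffuse and both functions are continuous, $f=f_0$.

Thus $\nu$ attains its lower bound off $B$ and its upper bound on $B$. It follows that $q(z,x)=a(z)(1+(K-1)1_B(x))$ almost everywhere. The normalisation in (1) then gives $a(z)=1/D_B(Az)$. ■

**Theorem 1.** *Let $\epsilon_s>0$. Two sequences $\ell_1,\dots,\ell_t$ and $\ell_1',\dots,\ell_t'$ of positive, bounded, continuous likelihoods give the same posterior $\underline E_t$ if and only if $\ell_k/\ell_k'$ is constant for every $k$.*

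*Proof:* Sufficiency is clear. For necessity, mark the objects of the second sequence with a prime. By Lemma 1, it suffices to show that $\mathcal C_k=\mathcal C_k'$ implies that $h=\ell_k/\ell_k'$ is constant and that $\mathcal C_{k-1}=\mathcal C_{k-1}'$. Lemmas 1 and 2 give
$$h\,\mathcal F_B=\mathcal F_B'\qquad\text{for every diffuse }B. \tag{4}$$
If $k=1$, then $\mathcal F_B=\mathcal F_B'$ and (R) concludes the proof. Let $k\ge2$.

*Step 1: $\log h$ is at most quadratic on each line.* Fix a line $s\mapsto\bar x+se$ and put $\beta=e^TQ^{-1}e$. For an integrable $\sigma\ge0$, the function $g_\sigma(s)=(\varphi*\sigma)(\bar x+se)$ is bounded on $\mathbb R$. It extends to an entire function satisfying
$$|g_\sigma(s+iy)|\le e^{\beta y^2/2}g_\sigma(s), \tag{5}$$
so its order is at most 2.

We claim that no $\zeta\in\mathbb C$ is a zero of all the functions $g_{\sigma/D_B}$ with $\sigma\in\mathcal E_{k-1}$ and $B$ diffuse. Suppose otherwise and fix $\sigma$. The nonzero integrable function $\tau(z)=\varphi(\bar x+\zeta e-z)\sigma(z)$ satisfies $\int\tau/D_B=0$ for every diffuse $B$. By approximation, $\int\tau/D_E=0$ for every bounded $E$, including the empty set. Moreover,
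$$1/D_E=1-(K-1)\,\varphi*1_E+O(|E|^2)$$
uniformly. Taking for $E$ a ball shrinking to $x$, and dividing by $|E|$, we obtain $(\varphi*\tau)(x)=0$ for all $x$. Since the Fourier transform of $\varphi$ has no zeros, $\tau=0$, a contradiction.

By (4), the restriction of $h$ to the line equals $g_{\sigma'}/g_\sigma$ for every $\sigma\in\mathcal E_{k-1}/D_B$ and a corresponding $\sigma'\in\mathcal E_{k-1}'/D_B$. It therefore has a meromorphic extension. This extension has no poles, by the claim, and no zeros, by the claim applied to the primed sequence. Consequently $g_\sigma$ and $g_{\sigma'}$ have the same zeros with the same multiplicities. Hadamard's factorisation theorem yields
$$h(\bar x+se)=\exp(\alpha s^2/2+\alpha_1s+\alpha_0),$$
with real coefficients.

*Step 2: $\alpha=0$.* Exchanging the two sequences changes the sign of $\alpha$, so it is enough to exclude $\alpha<0$. Fix a diffuse $B$. Applying (5) to $\sigma'$ gives
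$$|g_\sigma(iy)|\le e^{(\beta+\alpha)y^2/2}g_\sigma(0)\qquad\text{for all }\sigma\in\mathcal E_{k-1}/D_B.$$
Equivalently,
$$\Big|\int e^{iy\,e^TQ^{-1}z}\varphi(\bar x-z)\sigma(z)\,dz\Big|\le e^{\alpha y^2/2}g_\sigma(0).$$
If $\alpha<0$, Fourier inversion shows that $e^TQ^{-1}z$ has a continuous density under $\varphi(\bar x-z)\sigma(z)\,dz$.

Since $k\ge2$, we may use (3) at time $k-1$ with $E=\{x:e^TQ^{-1}Ax>0\}$. This produces a $\sigma$ equal to $1+(K-1)1_{\{e^TQ^{-1}z>0\}}$ times a positive, bounded, continuous function. By dominated convergence, the density of $e^TQ^{-1}z$ then jumps by the factor $K$ at the origin. This is a contradiction.

Hence $\log h$ is affine on every line, and so $h$ is proportional to $e^{\theta^Tx}$ for some vector $\theta$.

*Step 3: $\theta=0$.* Define $(J\sigma)(z)=e^{\theta^Tz}\sigma(z-Q\theta)$. Completing the square shows that $e^{\theta^Tx}(\varphi*\sigma)(x)$ is a constant multiple of $(\varphi*J\sigma)(x)$. For $\sigma\in\mathcal E_{k-1}/D_B$ this function is integrable by (4), and hence so is $J\sigma$. Convolution with $\varphi$ is injective on $L^1$, so (4) becomes
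$$\mathcal E_{k-1}'=G_B\,J\mathcal E_{k-1},\qquad G_B(z)=\frac{D_B(z)}{D_B(z-Q\theta)}. \tag{6}$$

For two diffuse sets $B$ and $B_1$, multiplication by $G_B/G_{B_1}$ therefore preserves $\mathcal E_{k-1}'$. By (R) this ratio is constant. The constant is 1, because $D_B$ and $D_{B_1}$ tend to 1 at infinity. Letting $|B_1|\to0$ gives $G_B\equiv1$.

So $D_B$ is invariant under translation by $Q\theta$. It exceeds 1 everywhere and tends to 1 at infinity, whence $\theta=0$. Now (6) reads $\mathcal E_{k-1}'=\mathcal E_{k-1}$. As $A$ is invertible, $\mathcal C_{k-1}'=\mathcal C_{k-1}$. ■

Nothing similar is true of a precise filter. There, multiplying an earlier likelihood by a continuous factor bounded away from $0$ and $\infty$ can always be compensated by changing the last likelihood.

## 4. The linear Gaussian case

From now on $\ell_k(x)=\mathcal N(y_k;Cx,R)$, where $R$ is positive definite and $C$ is an $m\times n$ matrix of rank $m$. The likelihood, up to a constant factor, then determines $y_k$.

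**Corollary 1.** *If $\epsilon_s>0$, the map $(y_1,\dots,y_t)\mapsto\underline E_t$ is injective. Any continuous statistic that determines $\underline E_t$ on a nonempty open set of records has at least $mt$ real components.*

*Proof:* The first statement follows from Theorem 1. The second follows from invariance of domain, since the statistic must be injective. ■

We now locate the source of this behaviour. Fix a horizon $T$, and let $\hat x_k$ and $P_k$ be the KF estimates and covariances. Let $\bar x_0,\dots,\bar x_T$ be the nominal smoothed trajectory, so that $\bar x_T=\hat x_T$. Define the *smoothed process noises*
$$d_k=\bar x_k-A\bar x_{k-1},\qquad k=1,\dots,T.$$
Under the nominal posterior, $Z_k=X_k-\bar x_k$ is a centred Gaussian Markov chain whose law $\mathsf P$ does not depend on the data. Write $\mathsf E$ for its expectation.

**Theorem 2.** *The posterior lower expectation is*
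$$\underline E_T(g)=\inf_W\frac{\mathsf E[W\,g(\hat x_T+Z_T)]}{\mathsf E[W]},\qquad W=r_0(Z_0)\prod_{k=1}^Tq_k(Z_{k-1},Z_k)\,r_k(Z_k). \tag{7}$$
*Here $1\le r_0\le K_0$, $K_m^{-1}\le r_k\le K_m$, and*
$$a_k(z)\le q_k(z,z')\le Ka_k(z),\qquad\int q_k(z,z')\varphi(z'-Az+d_k)\,dz'=1. \tag{8}$$
*In particular, if $\epsilon_s=0$, then $\underline E_T$ depends on the record only through $\hat x_T$, and $\mathcal X_T^*-\hat x_T$ does not depend on the record.*

*Proof:* Unrolling (2), each element of $\mathcal C_T$ is proportional to the last marginal of the nominal posterior on trajectories, multiplied by the weights. Substitute $x_k=\bar x_k+z_k$. The constraints on the $r_k$ are invariant under translations, and (1) becomes (8). If $K=1$, then (8) forces $q_k\equiv1$. ■

Thus the loss of the COR structure does not by itself rule out a recursion. For $\epsilon_s=0$ and $\epsilon_0>0$, prediction produces a nontrivial set of smooth densities, which is not a COR model. Nevertheless, the KF estimate is sufficient. The dependence on the rest of the record comes entirely from the normalisation in (8).

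**Example 1.** Take $n=m=1$, $A=C=Q=R=P_0=1$ and $\hat x_0=0$. Then $\hat x_2=y_1/4+5y_2/8$, so the records $(0,0)$ and $(5,-2)$ have the same KF posterior. They also have the same robust posterior when $\epsilon_s=0$, for all $\epsilon_0$ and $\epsilon_m$. Their robust posteriors differ for every $\epsilon_s>0$. ■

## 5. Memory needed for the set of posterior means

In applications one usually reports only $\mathcal X_t^*$, and only to finite accuracy. This might require far less memory than $\underline E_t$. In this section and the next we assume, as in [4], that $(A,C)$ is observable. The matrices $P_k$ and $P_k^{-1}$ are then uniformly bounded [1].

We shall see that each past instant leaves a dip in the width of $\mathcal X_T^*$, and that suitable future observations can expose these dips one at a time. Throughout this section $\epsilon_s>0$.

### 5.1. The effect of one normalisation

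We allow the value $d_k=\infty$. It means that the integral constraint in (8) is replaced by its consequence $1/K\le a_k\le1$. For $d=(d_1,\dots,d_T)$ and a fixed unit vector $e$, put
$$H_d(e)=\sup_W\frac{\mathsf E[W\,e^TZ_T]}{\mathsf E[W]},\qquad \Delta_d=H_d(e)+H_d(-e).$$
For finite $d$, the number $\Delta_d$ is the width of $\mathcal X_T^*$ in the direction $e$. Let $\Delta_\infty$ correspond to all $d_j=\infty$. Let $\Delta_{(k)}$ correspond to $d_k=0$ and $d_j=\infty$ for $j\ne k$.

**Lemma 3.** *(i) If all $|d_j|\to\infty$, then $\Delta_d\to\Delta_\infty$. If $d_k=0$ and all other $|d_j|\to\infty$, then $\Delta_d\to\Delta_{(k)}$.*

*(ii) For every $k$, $\ \Delta_\infty-\Delta_{(k)}\ge\kappa^{-T}$.*

*Proof:* The transition density of $Z$ is
$$p_k(z,z')\propto\varphi(z'-Az)\exp(-z'^T\Omega_kz'/2),$$
where $\Omega_k$ is the information matrix of $y_k,\dots,y_T$ about $x_k$. The backward information recursion gives
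$$0\preceq\Omega_k\preceq C^TR^{-1}C+A^TQ^{-1}A.$$
Thus $p_k(z,\cdot)=\mathcal N(F_kz,\Gamma_k)$, with $\Gamma_k=(Q^{-1}+\Omega_k)^{-1}$ and $F_k=\Gamma_kQ^{-1}A$. These matrices, the covariances of the $Z_k$, and all their inverses are uniformly bounded. Furthermore,
$$\varphi(z'-Az)\ge c\,p_k(z,z')\qquad\text{for }|z|\le2. \tag{9}$$

The number $H_d(e)$ is the zero of
$$\Psi_d(\mu)=\sup_W\mathsf E[W(e^TZ_T-\mu)].$$
This function is decreasing, with slopes of magnitude between $\kappa^{-T}$ and $\kappa^T$. It is computed by backward induction:
$$u_T(z)=\psi_m(e^Tz-\mu),\qquad u_{k-1}=\psi_m(G_k^{d_k}u_k),\qquad\Psi_d(\mu)=\mathsf E\,u_0(Z_0).$$
In the last step $\psi_m(u)$ is replaced by $K_0u^+-u^-$, and
$$G_k^{d_k}u(z)=\sup_{q_k}\int q_k(z,z')u(z')p_k(z,z')\,dz'.$$
We have $G_k^{d_k}\le G_k^\infty$, and
$$G_k^\infty u=\chi(b),\qquad b(z)=\int(Ku^+-u^-)(z')\,p_k(z,z')\,dz',\qquad\chi(b)=b^+-b^-/K.$$

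*(i)* Fix $u$ and $z$. Inside a large ball let $\tilde q=1+(K-1)1_{\{u>0\}}$. Outside it let $\tilde q=1$ if $b(z)\ge0$, and $\tilde q=K$ otherwise. Normalise $\tilde q$ as in (8). As $|d_k|\to\infty$, the normalising constant tends to the value of $\tilde q$ outside the ball. Enlarging the ball then shows that $G_k^{d_k}u(z)\to\chi(b(z))$.

For every $d_k$ we also have
$$|G_k^{d_k}u-G_k^{d_k}u'|\le K\int|u-u'|\,p_k.$$
Dominated convergence and backward induction give convergence of $\Psi_d(\mu)$, and hence of its zero.

*(ii)* Take $\mu=H_\infty(e)$, so that $|\mu|\le\kappa^T$. The function $u_k$ is the same in the two cases being compared. It is built from $e^Tz-\mu$ by Gaussian averaging and by increasing scalar maps that fix $0$ and have slopes in $[1/\kappa,\kappa]$. Hence $|u_k(z)|\le\kappa^T(1+|z|)$. The associated function $b$ has the form $\gamma(f^Tz)$, where $f$ is a unit vector and $\gamma'\ge\kappa^{-T}$. It follows that $|b|\ge\kappa^{-T}$ on at least one of the two caps $\{|z|\le2,\ \pm f^Tz\ge1\}$.

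Fix $z$ in that cap. Write $\langle\cdot\rangle$ for averaging against $p_k(z,\cdot)$, and set $u=u_k$ and $M=\langle u^2\rangle^{1/2}\le\kappa^T$. Let $q_k=ar$, with $1\le r\le K$, satisfy (8) for $d_k=0$. By (9),
$$\langle r-1\rangle\le\kappa(1-a),\qquad\langle K-r\rangle\le\kappa(a-1/K). \tag{10}$$
With $I=\langle ru\rangle$, one has
$$b-I=\langle(K-r)u^+\rangle+\langle(r-1)u^-\rangle\ge0.$$

If $b>0$, then $\langle u^+\rangle\ge b/K$. The Cauchy–Schwarz inequality and (10) give
$$b-I\ge\frac{K-1}{K}\,b-\kappa M\sqrt{1-a},\qquad \chi(b)-aI=(1-a)b+a(b-I).$$
If $b<0$, then $\langle u^-\rangle\ge|b|$, and in the same way
$$b-I\ge(K-1)|b|-\kappa M\sqrt{a-1/K},\qquad\chi(b)-aI=(a-1/K)|b|+a(b-I).$$
In either case, the quantity under the square root is at least $cb^2/M^2$, or else $b-I\ge c|b|$. Therefore
$$\chi(b)-aI\ge c\min(|b|,\,|b|^3/M^2)\ge\kappa^{-T}.$$

We have shown that $G_k^\infty u_k-G_k^0u_k$, which is nonnegative everywhere, is at least $\kappa^{-T}$ on the cap. The cap has probability at least $c$ for $Z_{k-1}$. Each remaining step of the induction is a supremum of linear maps with weights at least $1/\kappa$. Setting $d_k=0$ thus lowers $\Psi(\mu)$, and hence $H(e)$, by at least $\kappa^{-T}$. It cannot increase $H(-e)$. ■

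### 5.2. Choice of the records

Let $T=t+n$, and split a record into a past $y\in\mathbb R^{mt}$ and a continuation $y^+\in\mathbb R^{mn}$. After subtracting a deterministic trajectory we may assume $\hat x_0=0$. Each $d_j(y,y^+)$ is then linear.

**Lemma 4.** *Let $1\le k\le t$.*

*(a) The map $y^+\mapsto d_k(0,y^+)$ is onto $\mathbb R^n$.*

*(b) For $j\ne k$, $d_j$ does not vanish identically on the subspace $\{d_k=0\}$.*

*(c) If $d_j(y,0)=0$ for all $j\le t$, then $y=0$.*

*Proof:* Put $\lambda_j=Q^{-1}d_j$, $\lambda_{T+1}=0$ and $v_j=y_j-C\bar x_j$. The smoothed trajectory is the unique minimiser of the nominal quadratic cost, and is characterised by
$$\bar x_0=P_0A^T\lambda_1,\qquad\bar x_j=A\bar x_{j-1}+Q\lambda_j,\qquad\lambda_j=A^T\lambda_{j+1}+C^TR^{-1}v_j. \tag{11}$$
Given the residuals $v_j$, one recovers $\lambda$ backwards, then $\bar x$ forwards, and then the record. The residuals are therefore linear coordinates on the space of records.

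Let $\mathcal O_i$ be the span of the columns of $C^T,A^TC^T,\dots,(A^T)^{i-1}C^T$. Observability gives $\dim\mathcal O_i\ge\min(i,n)$. As $v_j,\dots,v_T$ vary, $\lambda_j$ ranges over $\mathcal O_{T-j+1}$.

*(a)* Suppose that $y=0$ and $\lambda_k=0$. Then $\bar x_0,\dots,\bar x_{k-1}$ solve (11) with horizon $k-1$ and zero data, so they vanish. Continuing forwards in (11), and using the invertibility of $A$, we find $v_1=\dots=v_t=0$ and $\lambda_{t+1}=0$. Records with these properties form a space of dimension $mn-n$. The map in (a) therefore has rank $n$.

*(b)* If $j<k$, let $v_j$ be the only nonzero residual. If $j>k$, then
$$\lambda_k=\xi+(A^T)^{j-k}\lambda_j,$$
where $\xi$ ranges over $\mathcal O_{j-k}$ independently of $\lambda_j$. Since $T-k+1\ge n+1$, the dimensions of $\mathcal O_{j-k}$ and $(A^T)^{j-k}\mathcal O_{T-j+1}$ add up to more than $n$. These subspaces intersect nontrivially, so we can have $\lambda_k=0$ with $\lambda_j\ne0$.

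*(c)* By (11), $\bar x_0=\dots=\bar x_t=0$. With zero future data, the minimising continuation from $\bar x_t=0$ is zero. Hence all $\lambda_j$ vanish, and (11) gives $y=0$. ■

**Theorem 3.** *Let $\epsilon_s>0$ and let $(A,C)$ be observable. There is $c\in(0,1)$, depending only on the model, with the following property. Let $t\ge1$, let $N<mt$, and let $S:\mathbb R^{mt}\to\mathbb R^N$ be continuous. For every rule $\widehat{\mathcal X}$ returning nonempty compact sets, there is a record $(y,y^+)$ of length $t+n$ such that*
$$d_H\big(\widehat{\mathcal X}(S(y),y^+),\ \mathcal X_{t+n}^*(y,y^+)\big)\ge c^t .$$

*Proof:* By Lemma 4(b), the records in $\{d_k=0\}$ for which all other $d_j$ are nonzero form an open dense subset of that subspace. By Lemma 4(a), their pasts form an open dense subset of $\mathbb R^{mt}$. Intersecting over $k\le t$, we find one past $y^\circ$ and continuations $y^+_{(k)}$ such that
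$$d_k(y^\circ,y^+_{(k)})=0,\qquad d_j(y^\circ,y^+_{(k)})\ne0\quad(j\ne k).$$

For each $\Lambda>0$, the Borsuk–Ulam theorem provides a unit vector $s\in\mathbb R^{mt}$, depending on $\Lambda$, with
$$S(\Lambda^2y^\circ+\Lambda s)=S(\Lambda^2y^\circ-\Lambda s).$$
By Lemma 4(c), along a sequence $\Lambda\to\infty$ there is a fixed $k\le t$ for which $|d_k(s,0)|$ stays bounded away from zero. By Lemma 4(a), we can choose $s^+$, bounded independently of $\Lambda$, such that $d_k(s,s^+)=0$.

Give both pasts the continuation $\Lambda^2y^+_{(k)}+\Lambda s^+$. For the first record $d_k=0$, whereas for the second $d_k=-2\Lambda\,d_k(s,0)$, whose norm tends to infinity. For both records, every other $d_j$ equals $\Lambda^2d_j(y^\circ,y^+_{(k)})+O(\Lambda)$, whose norm also tends to infinity.

By Lemma 3, the two widths eventually differ by at least $\kappa^{-T}/2$. The rule returns the same set for both records. A Hausdorff error $\eta$ changes a width by at most $2\eta$, so one of the two errors is at least $\kappa^{-T}/8$. Since $T=t+n$, this is at least $c^t$. ■

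Two comments are in order.

- Only the summary $S$ has to be continuous. Some such condition is unavoidable, since a discontinuous map can encode a whole record in one real number.
- The records used in the proof are very large, so Theorem 3 is a worst-case statement. Corollary 1, which concerns the full posterior, holds in every neighbourhood of every record.

## 6. A recursive filter with optimal order of memory

For $t>L$, let $\mathcal X_{t,L}^*$ be the set of posterior means obtained as follows. Start at time $t-L$ from the precise density $\mathcal N(\hat x_{t-L},P_{t-L})$, and apply the COR filter to the last $L$ observations. For $t\le L$, put $\mathcal X_{t,L}^*=\mathcal X_t^*$. This procedure stores $n+mL$ numbers and updates them by a shift and one KF step.

**Theorem 4.** *Let $(A,C)$ be observable and let $\epsilon_0,\epsilon_s,\epsilon_m\in[0,1)$. There are $\kappa$ and $\rho<1$, depending only on the model, such that for all $t$, all $L$ and all records,*
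$$\mathcal X_{t,L}^*\subseteq\mathcal X_t^*,\qquad d_H(\mathcal X_{t,L}^*,\mathcal X_t^*)\le\kappa\rho^L .$$

*Proof:* Let $t>L$ and use (7) with $T=t$. The windowed filter corresponds to weights whose factors with index $k\le t-L$ equal 1. This proves the inclusion, and shows that the sets increase with $L$. It remains to bound the change of the posterior mean when those factors are removed from an arbitrary $W$.

Put $U_k=P_k^{-1/2}Z_k$ and $P_k^-=AP_{k-1}A^T+Q$. Under $\mathsf P$, the vector $U_t$ is standard Gaussian, and the smoothing recursion [1] reads
$$U_{k-1}=B_kU_k+\text{independent Gaussian noise},\qquad B_k=P_{k-1}^{1/2}A^T(P_k^-)^{-1}P_k^{1/2}.$$
The noise covariances lie between $cI$ and $I$. Since $P_k\preceq P_k^-$, we have
$$\|B_k\|^2\le1-\lambda_{\min}(Q)/\|P_k^-\|,$$
and so $\|B_k\|\le\rho_0$ for a constant $\rho_0<1$. Over $b$ steps, the backward kernel is $\mathcal N(Bu,\Sigma)$, with $\|B\|\le\rho_0^b$ and $cI\preceq\Sigma\preceq\kappa I$ uniformly in $b$. Choose $\delta$ so that $r_0$ and each product $q_kr_k$ lie in $[e^{-\delta},e^\delta]$.

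Let $h_k(u)$ be the conditional expectation, given $U_k=u$, of the product of the factors of $W$ with index at most $k$. We claim that, for a suitable fixed $b$,
$$\log h_k=\alpha_k+\beta_k,\qquad|\alpha_k|\le\delta b,\qquad\beta_k\text{ is 1-Lipschitz}. \tag{12}$$
For $k<b$ take $\beta_k=0$. For $k\ge b$, the function $h_k(u)$ is within a factor $e^{\delta b}$ of $\bar h(Bu)$, where
$$\bar h(x)=\int\mathcal N(u';x,\Sigma)\,h_{k-b}(u')\,du'.$$
The gradient of $\log\bar h$ is $\Sigma^{-1}$ times the mean of $u'-x$ under the normalised integrand. By the induction hypothesis, the mean of $e^{|u'-x|}$ under this density is at most $\kappa e^{2\delta b}$. Jensen's inequality gives $|\nabla\log\bar h|\le\kappa(1+b)$, with $\kappa$ independent of $b$. Fix $b$ so large that $\rho_0^b\kappa(1+b)\le1$ and $\rho_0^b\le1/2$. Then (12) holds with $\beta_k(u)=\log\bar h(Bu)$.

By monotonicity we may assume that $L$ is a multiple of $b$. Let $\mathsf P'$ be $\mathsf P$ reweighted by the factors with index $k>t-L$ only. The bound (12) applies to these weights as well. Under $\mathsf P'$, the sequence $U_t,U_{t-b},\dots,U_{t-L}$ is a Markov chain whose transition densities $\Pi$ satisfy
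$$\kappa^{-1}e^{-|u'-Bu|}\le\frac{\Pi(u,u')}{\mathcal N(u';Bu,\Sigma)}\le\kappa\,e^{|u'-Bu|}.$$
With $V(u)=e^{|u|}$, it follows that $\Pi V\le\kappa V^{1/2}\le V/2+\kappa^2/2$. It also follows that, on every sublevel set of $V$, these kernels dominate a common nonzero measure.

By [18, Theorem 1.3], such drift and minorisation conditions make each kernel a strict contraction on probability measures in a total variation distance with weight $1+\beta V$. Both $\beta>0$ and the contraction factor depend only on the constants in the conditions. Composing the kernels gives, for $|g|\le\kappa V$,
$$\big|\mathsf E'[g(U_{t-L})\mid U_t=u]-\mathsf E'[g(U_{t-L})\mid U_t=0]\big|\le\kappa\rho^LV(u). \tag{13}$$
By (12), every exponential moment of $|U_t|$ under $\mathsf P'$ is uniformly bounded. The drift inequality then gives $\mathsf E'V(U_{t-L})\le\kappa$.

Restoring the old factors amounts to reweighting $\mathsf P'$ by $g(U_{t-L})$, where $g=h_{t-L}/h_{t-L}(0)$. By (12), both $g$ and $1/g$ are at most $\kappa V$. Hence $\mathsf E'g\ge1/\mathsf E'(1/g)\ge c$. The mean of $U_t$ changes by
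$$\frac{\operatorname{Cov}'\big(U_t,\,g(U_{t-L})\big)}{\mathsf E'g(U_{t-L})},$$
whose norm is at most $\kappa\rho^L$ by (13). Multiplication by $P_t^{1/2}$ completes the proof. ■

To summarise, say that a *filter with memory $N$* consists of statistics $S_t\in\mathbb R^N$ that are continuous functions of the record, with $S_{t+1}$ a function of $t$, $S_t$ and $y_{t+1}$. Its output is a compact set determined by $t$ and $S_t$. Let $\eta_N$ be the infimum, over such filters, of the supremum of the Hausdorff error in $\mathcal X_t^*$ over all times and records.

**Corollary 2.** *Let $(A,C)$ be observable. If $\epsilon_s=0$, then $\eta_n=0$. If $\epsilon_s>0$, there are $c,\rho\in(0,1)$ and $\kappa$ such that*
$$c^N\le\eta_N\le\kappa\rho^N\qquad\text{for all }N\ge n.$$

*Proof:* The first statement is Theorem 2. For the second, apply Theorem 3 with $t=\lfloor N/m\rfloor+1$ and Theorem 4 with $L=\lfloor(N-n)/m\rfloor$. ■

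## 7. Conclusions

We have determined what a COR filter with invertible linear dynamics and nondegenerate Gaussian nominal noise has to remember. The answer depends on where the imprecision is placed. With linear Gaussian measurements, imprecision in the prior and in the measurements requires no memory beyond the KF estimate. Any imprecision in the dynamics makes the posterior an injective function of the record, and it does so for every sensor whose positive, bounded, continuous likelihoods distinguish the observations.

This perfect memory is compatible with rapid forgetting. In the observable linear Gaussian case, a continuous memory of order $\log(1/\eta)$ is both necessary and sufficient to report the set of posterior means with worst-case accuracy $\eta$. In particular, for a fixed accuracy the number of observations to be reprocessed need not grow with time.

Three problems remain open. One is the exact exponential rate in Corollary 2. Another is whether much less memory suffices when accuracy is required only with high probability. The last is the form of the minimal statistic when $A$ or $Q$ is singular.

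## References

[1] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[2] P. Walley, *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[3] A. Benavoli, M. Zaffalon, and E. Miranda, "Robust filtering through coherent lower previsions," *IEEE Transactions on Automatic Control*, vol. 56, pp. 1567–1581, 2011.

[4] A. Benavoli and M. Zaffalon, "Density-ratio robustness in dynamic state estimation," *Mechanical Systems and Signal Processing*, vol. 37, pp. 54–75, 2013.

[5] L. DeRobertis and J. A. Hartigan, "Bayesian inference using intervals of measures," *The Annals of Statistics*, vol. 9, pp. 235–244, 1981.

[6] L. Wasserman, "Invariance properties of density ratio priors," *The Annals of Statistics*, vol. 20, pp. 2177–2182, 1992.

[7] G. de Cooman, F. Hermans, A. Antonucci, and M. Zaffalon, "Epistemic irrelevance in credal nets: the case of imprecise Markov trees," *International Journal of Approximate Reasoning*, vol. 51, pp. 1029–1052, 2010.

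[8] D. R. Morrell and W. C. Stirling, "Set-valued filtering and smoothing," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 21, pp. 184–193, 1991.

[9] S. N. Cohen, "Uncertainty and filtering of hidden Markov models in discrete time," *Probability, Uncertainty and Quantitative Risk*, vol. 5, 2020.

[10] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci, "Probabilistic inference in credal networks: new complexity results," *Journal of Artificial Intelligence Research*, vol. 50, pp. 603–637, 2014.

[11] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems & Control Letters*, vol. 3, pp. 331–340, 1983.

[12] M. Chaleyat-Maurel and D. Michel, "Des résultats de non existence de filtre de dimension finie," *Stochastics*, vol. 13, pp. 83–102, 1984.

[13] G. Sawitzki, "Finite dimensional filter systems in discrete time," *Stochastics*, vol. 5, pp. 107–114, 1981.

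[14] M. Ferrante and W. J. Runggaldier, "On necessary conditions for the existence of finite-dimensional filters in discrete time," *Systems & Control Letters*, vol. 14, pp. 63–69, 1990.

[15] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, pp. 469–478, 1989.

[16] R. Douc, G. Fort, E. Moulines, and P. Priouret, "Forgetting the initial distribution for hidden Markov models," *Stochastic Processes and their Applications*, vol. 119, pp. 1235–1256, 2009.

[17] P. Del Moral and M. Gerber, "A perturbation theory for Feynman-Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[18] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–117, Birkhäuser, 2011.

[19] W. Rudin, "Well-distributed measurable sets," *The American Mathematical Monthly*, vol. 90, pp. 41–42, 1983.
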